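# Approximation Squares the Speedup of Block Covers

Claude

*Autonomous unpublished manuscript*

## Abstract

Block covers answer weighted subset counting and sampling queries by adding up precomputed sums. When the input consists of the $m=\binom nk$ subsets of size $k$ of an $n$-element set, they use nearly linear memory and are about $4^k$ times faster than a scan. We ask how large a speedup precomputed sums can give. For exact counting, we show that block covers are optimal: with memory $m2^{o(k)}$, every subtraction-free linear scheme needs $m/4^{k+o(k)}$ terms on some query. For approximate counting and exact sampling, they are not. We give a data structure, the *block forest*, with memory $m$ and query time $m/16^k$, up to factors polynomial in $k$, for all $n\ge k^2$ and any fixed error tolerance. We prove a matching lower bound for algorithms that read only sums over subsets of the query, and we determine their optimal query time when the memory is larger by a factor exponential in $k$.

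## 1 INTRODUCTION

We study the following data structure problem. Every $k$-element subset $S$ of an $n$-element ground set $N$ has a weight $w(S)\ge0$. After preprocessing, we receive query sets $Q\subseteq N$. A *counting* query asks for
$$W(Q)=\sum_{S\subseteq Q}w(S),$$
either exactly or to within a relative error $\delta$. A *sampling* query asks for a random $S\subseteq Q$, drawn with probability $w(S)/W(Q)$. We write $m:=\binom nk$ for the input size.

Such queries dominate the cost of several Markov chain methods for learning Bayesian networks, where the sets are the possible parent sets of a node (Friedman and Koller, 2003). Niinimäki and Koivisto (2013) studied algorithms that collect weights one at a time, which take $\Omega(m)$ steps in the worst case. Lehtinen and Koivisto (2026) went beyond these with *block covers*. They cover the input sets by blocks and tabulate a sum for every subset of every block. Blocks of size $2k$ keep the memory nearly linear, and about $m/4^k$ of them suffice.

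Is $4^k$ the largest speedup that precomputed sums can give in nearly linear memory? We show that the answer depends on whether the count must be exact (Table 1).

**Table 1:** Worst-case query time with memory $\tilde O(m)$, for $n\ge k^2$. Tildes hide factors polynomial in $k$. The lower bounds hold in the models of Section 2.2.

| Query | Block covers | New upper bound | New lower bound |
|---|---|---|---|
| Exact counting | $\tilde O(m/4^k)$ | – | $m/4^{k+o(k)}$ |
| Counting, fixed $\delta$ | $\tilde O(m/4^k)$ | $\tilde O(m/16^k)$ | $\tilde\Omega(m/16^k)$ |
| Exact sampling | $\tilde O(m/4^k)$ | $\tilde O(m/16^k)$, expected | $\tilde\Omega(m/16^k)$ |

The gain comes from letting the stored sums overlap. A block cover counts each subset of $Q$ exactly once. We count each subset *about* $D$ times and divide by $D$. This freedom lets us store sums over random sets, arranged in trees so that those inside $Q$ can be listed quickly. A rejection step removes the remaining bias from the samples.

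Exact counting cannot follow suit, for a linear-algebraic reason. Deleting a small random part of the ground set destroys almost all stored sums that involve many more than $k$ elements. The survivors span too small a space to express the remaining queries, so a typical query must also use many short sums.

Section 2 fixes the models and reviews related constructions. Section 3 proves the lower bounds, and Section 4 presents the data structure.

## 2 PRELIMINARIES

### 2.1 SETTING AND NOTATION

Let $\mathcal C$ be the collection of $k$-subsets of $N$. A member of $\mathcal C$ is *relevant* if it is contained in the query. Weights and indices occupy one memory cell each. Arithmetic operations and uniform random draws take unit time.

For $n\ge k^2$, our results extend to sets of size *at most* $k$. For the upper bounds, pad each set in a fixed way using $k$ dummy elements that belong to every query. This costs a factor $\binom{n+k}{k}/\binom nk=O(1)$. For the lower bounds, give the smaller sets zero weight.

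Logarithms are binary, and $H$ is the binary entropy function. We will show that memory $2^{\mu k}m$, for a fixed $\mu\ge0$, buys the speedup $2^{\tau k}$ for approximate counting, where
$$\tau=\tau(\mu):=\min_{0<\theta<1}\ \frac{H(\theta)+\mu(1-\theta)^2}{\theta(1-\theta)}.\tag{1}$$
The minimum exists because the expression diverges at both endpoints. It is attained at some $\theta\ge1/2$, since replacing a smaller $\theta$ by $1-\theta$ does not increase the expression. Hidden constants may depend on $\mu$.

The main case is $\tau(0)=4$. To verify it, write $H(\theta)/(\theta(1-\theta))=\phi(\theta)+\phi(1-\theta)$ with $\phi(x):=-\log(1-x)/x$. The power series of $\phi$ has positive coefficients, so $\phi$ is convex and the minimum is $2\phi(1/2)=4$.

### 2.2 SCHEMES BASED ON STORED SUMS

A *linear scheme* with memory $M$ stores the values $\langle a_i,w\rangle$ for nonnegative vectors $a_1,\dots,a_M\in\mathbb R^{\mathcal C}$. For each query $Q$ it has coefficients $c_i(Q)\ge0$, and it returns $\langle y_Q,w\rangle$, where
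$$y_Q:=\sum_i c_i(Q)\,a_i.$$
Its *cost* is the largest number of nonzero coefficients used by a query. It has *error* $\delta$ if its relative error is at most $\delta$ for all $Q$ and $w$. Equivalently, $y_Q(S)\in[1-\delta,1+\delta]$ for relevant $S$, and $y_Q(S)=0$ otherwise.

A block cover is a linear scheme with error $0$. It assigns each $S$ to one block $B\supseteq S$. For every $A\subseteq B$, it stores the total weight of the subsets of $A$ assigned to $B$. A query adds up the entries for $Q\cap B$. By the covering bound of Erdős and Spencer (1974), $O\big(km/\binom{2k}{k}\big)$ blocks of size $2k$ suffice. This gives memory $\tilde O(m)$ and cost $\tilde O(m/4^k)$ (Lehtinen and Koivisto, 2026, Sect. 3.4).

For approximate queries we use a more permissive model. A *selection scheme* consists of subcollections $\mathcal F_1,\dots,\mathcal F_M\subseteq\mathcal C$ and a possibly randomized rule. Given $Q$, the rule selects some $\mathcal F_i$ that contain only relevant sets. In expectation, their union must contain at least a third of the relevant sets. The *cost* is the largest expected number selected for a query.

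Each of the following yields a selection scheme with no larger memory or cost.

1. A linear scheme with error $\delta<1$. Take the supports of the $a_i$.
2. An algorithm that collects stored sums of relevant sets until they cover a third of $W(Q)$, even if its choices depend on $w$. Run it on unit weights.
3. An algorithm that decides whether $W(Q)>0$ with probability at least $2/3$, where cell $i$ holds any function of the weights in a fixed $\mathcal F_i$, and only cells with $\mathcal F_i\subseteq2^Q$ are read. Run it on $w=0$. To distinguish this input from one supported on a relevant set $S$, it must read a cell involving $S$ with probability at least $1/3$.

We require a sampler to report when $W(Q)=0$, so the third case includes sampling.

### 2.3 RELATED CONSTRUCTIONS

Families that contain a set $A$ with $S\subseteq A\subseteq Q$ for every pair $S\subseteq Q$ are known as separating collections (Fomin et al., 2016). Lokshtanov et al. (2021) use versions with nearly uniform multiplicities for approximate counting. Our trees adapt the branching filters that Christiani and Pagh (2017) and Ahle and Knudsen (2020) developed for similarity search.

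The same families describe rectangle covers of the disjointness matrix (Nederlof and Węgrzycki, 2021; Alman and Li, 2025). The closest work is by Ye (2026), who characterizes the optimal covers for sets of size proportional to $n$, with listing algorithms that lose a factor $2^{\varepsilon n}$. Our covers are of the same kind. Ye's measure is the number of rectangles per row and per column, whereas we constrain memory, require nearly uniform multiplicities, and lose only a factor polynomial in $k$. The unconditional lower bounds that Ye states for the size and degree of exact partitions equal the optima for covers. In our measure, Theorems 2 and 6 separate exact from approximate counting by a factor exponential in $k$.

For arbitrary collections of $m$ sets on $n=c\log m$ elements, one can decide whether a relevant set exists in time about $m^{1-1/O(c\log c)}$ with slightly superlinear memory (Gajulapalli et al., 2026). For $m=\binom nk$ and $n\ge k^2$, this bound saves only a factor $k^{O(1)}$.

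## 3 LOWER BOUNDS

Both theorems of this section hold for all $n\ge k$.

### 3.1 EXACT COUNTING

We combine a random deletion with a spectral argument of the type used for matrix rigidity with bounded entries (Lokam, 2001). See Dvir et al. (2019) for the general connection between rigidity and linear data structures.

Let $v_Q$ be the indicator vector of the $k$-subsets of $Q$. We first show that these vectors are, on average, far from every subspace of large codimension.

**Lemma 1.** *Let $B\subseteq N$, and let $\mathcal L$ be a linear space of real vectors indexed by the $k$-subsets of $B$. For a uniformly random $Q\subseteq B$,*
$$\mathbb E\operatorname{dist}(v_Q,\mathcal L)^2\ \ge\ 4^{-k}\left[\binom{|B|}{k}-\dim\mathcal L\right].$$

*Proof.* For $e\in B$, let $\xi_e=1$ if $e\in Q$ and $\xi_e=-1$ otherwise. For any vector $x$,
$$\langle x,v_Q\rangle=\sum_S x(S)\prod_{e\in S}\frac{1+\xi_e}{2}.$$
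The multilinear monomials in the $\xi_e$ are orthonormal. For a $k$-set $S$, the monomial $\prod_{e\in S}\xi_e$ has coefficient $2^{-k}x(S)$. Hence $\mathbb E\langle x,v_Q\rangle^2\ge4^{-k}\|x\|^2$. Sum this inequality over an orthonormal basis of $\mathcal L^\perp$. □

**Theorem 2.** *Consider a linear scheme with memory at most $\lambda m$, where $\lambda\ge1$, and error $\delta\le2^{-k/2-1}$. For every integer $j\ge1$, its cost $T$ satisfies*
$$T\ \ge\ \frac{m}{4^{k+1}\,(2\lambda)^{k/j}\binom{k+j}{k}}.$$
*In particular, if $\lambda=2^{o(k)}$, then $T\ge m/4^{k+o(k)}$.*

*Proof.* Let $U_i$ be the union of the sets in the support of $a_i$. Call $a_i$ *large* if $|U_i|>k+j$, and *small* otherwise. A small vector has at most $\binom{k+j}{k}$ nonzero entries. Since $y_Q$ vanishes on irrelevant sets and nothing cancels, $c_i(Q)>0$ implies $U_i\subseteq Q$.

Form $B\subseteq N$ by keeping each element independently with probability $b:=(2\lambda)^{-1/j}$. Then draw $Q\subseteq B$ uniformly. Let $\mathcal L_B$ be the span of the large $a_i$ with $U_i\subseteq B$. We have
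$$\mathbb E\binom{|B|}{k}=b^km,\qquad \mathbb E\dim\mathcal L_B\le\lambda m\,b^{k+j}=\tfrac12b^km.$$
Applying Lemma 1 conditionally on $B$ gives
$$\mathbb E\operatorname{dist}(v_Q,\mathcal L_B)^2\ge\tfrac12\,4^{-k}b^km.\tag{2}$$

For an upper bound, write $y_Q=y'+y''$, where $y'$ collects the large terms and $y''$ the small terms. Then $y'\in\mathcal L_B$, and both $y'$ and $v_Q$ vanish on irrelevant sets.

Consider a relevant set $S$. If $y''(S)=0$, then $|1-y'(S)|\le\delta$. There are at most $T\binom{k+j}{k}$ other sets. For them, $0\le y'(S)\le1+\delta$, so $|1-y'(S)|\le1$. Thus
$$\operatorname{dist}(v_Q,\mathcal L_B)^2\le\|v_Q-y'\|^2\le T\binom{k+j}{k}+\delta^2\binom{|Q|}{k}.$$
The last term has expectation $\delta^2(b/2)^km\le\frac14\,4^{-k}b^km$. Comparing with (2) yields $T\binom{k+j}{k}\ge\frac14\,4^{-k}b^km$, the claimed bound.

If $\lambda=2^{o(k)}$, take $j=\lceil\sqrt{k\log(2\lambda)}\,\rceil=o(k)$. Then $(2\lambda)^{k/j}\le2^j$ and $\binom{k+j}{k}=2^{o(k)}$. □

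### 3.2 APPROXIMATE COUNTING AND SAMPLING

For selection schemes we use the standard approach to semigroup range searching (Chazelle, 1990): a long sum seldom fits inside a random query.

**Theorem 3.** *A selection scheme with memory $M\le\lambda2^{\mu k}m$, where $\lambda\ge1$, has cost*
$$T\ge\frac{2^{-\tau k}m}{9\lambda}.$$
*In particular, memory $\lambda m$ forces $T\ge m/(9\lambda\,16^k)$.*

*Proof.* Let $\theta\ge1/2$ attain the minimum in (1). Put each element in $Q$ independently with probability $p:=\theta^{1/(1-\theta)}$. Let $\pi_i$ be the probability that $\mathcal F_i$ is selected, so that $\sum_i\pi_i\le T$.

Suppose $\mathcal F_i$ is nonempty and the union of its members has $s$ elements. Then $\pi_i\le p^s$, that is, $\pi_i^{1-\theta}\le\theta^s$. Also
$$|\mathcal F_i|\le\binom sk\le\theta^{k-s}(1-\theta)^{-k},$$
because a binomial probability is at most one. Hence $\pi_i|\mathcal F_i|\le\pi_i^\theta\,(\theta/(1-\theta))^k$. Summing and using the concavity of $x^\theta$,
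$$\tfrac13p^km\ \le\ \sum_i\pi_i|\mathcal F_i|\ \le\ \Big(\frac{\theta}{1-\theta}\Big)^kM^{1-\theta}T^\theta.$$
Since $p(1-\theta)/\theta=2^{-H(\theta)/(1-\theta)}$, this rearranges to
$$T\ge3^{-1/\theta}\lambda^{-(1-\theta)/\theta}\,2^{-\tau k}m.$$
The claim follows from $\theta\ge1/2$. □

## 4 THE FOREST ALGORITHM

We now match Theorem 3. Sections 4.1 and 4.2 give a structure whose overhead is polynomial in the size of the ground set. Section 4.3 uses it inside small blocks, in place of their full tables, which makes the overhead independent of $n$. Section 4.4 answers the queries.

We assume that $k$ exceeds a sufficiently large constant depending on $\mu$. For bounded $k$, scanning the input meets all our bounds.

### 4.1 BRANCHING FORESTS

Fix a query size $q$, a depth $s$ with $k\le s\le q\le n$, and an accuracy $0<\varepsilon\le1/2$. Let
$$R:=\left\lceil\frac{32sn}{\varepsilon^2}\cdot\frac{\binom qk}{\binom sk}\right\rceil,\qquad D:=R\,\frac{\binom sk}{\binom qk}.$$

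**Algorithm GROW**

**G1** Create $R$ roots, each labeled $\emptyset$.

**G2** For each node whose label $A$ has fewer than $s$ elements, and each $x\in N\setminus A$, independently create a child labeled $A\cup\{x\}$ with probability $1/(q-|A|)$.

We reserve the word *leaf* for nodes at depth $s$. A query $Q$ of size $q$ *reaches* a node if the label is contained in $Q$. The probabilities are chosen so that a reached node above depth $s$ has one reached child on average.

Call the forest *good* if, for every $Q$ of size $q$,

1. at most $2R$ nodes are reached at each depth, and
2. every $k$-subset of $Q$ is contained in the labels of between $(1-\varepsilon)D$ and $(1+\varepsilon)D$ reached leaves.

**Lemma 4.** *The forest is good with probability at least $1-2^{-n}$. A good forest has at most $2(s+1)R\binom ns/\binom qs$ nodes, and the leaves reached by a query can be found in time $O(nsR)$.*

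*Proof.* Fix $Q$, a depth $j\le s$, and a family $\mathcal A$ of $j$-subsets of $Q$. Consider a node labeled $A\subseteq Q$ with $|A|=j-h$. Let $X_A$ count the nodes of its subtree whose labels lie in $\mathcal A$, and let $\alpha_A:=\mathbb EX_A$. For $h=0$, we have $X_A=\alpha_A\in\{0,1\}$. For $h>0$, the value $\alpha_A$ is the average of $\alpha_{A\cup\{x\}}$ over $x\in Q\setminus A$. Thus $0\le\alpha_A\le1$ always.

We claim that, for $|z|\le1/(2s)$,
$$\mathbb E\,e^{zX_A}\le\exp(\alpha_Az_h),\qquad z_h:=\frac{z}{1-hz}.$$
This holds for $h=0$. Assume it for some $h<j$, and let $|A|=j-h-1$. By independence,
$$\mathbb E\,e^{zX_A}\le\prod_{x\in Q\setminus A}\left(1+\frac{\exp(\alpha_{A\cup\{x\}}z_h)-1}{q-|A|}\right)\le\exp\big(\alpha_A(e^{z_h}-1)\big).$$
The second step uses $1+y\le e^y$ and the convexity bound $e^{\alpha y}-1\le\alpha(e^y-1)$ for $\alpha\in[0,1]$. As $z_h<1$, we have $e^{z_h}-1\le z_h/(1-z_h)=z_{h+1}$. This proves the claim.

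Let $X$ be the count over all $R$ independent trees. Since $z_j\le z+2sz^2$, we get $\mathbb Ee^{zX}\le\exp((z+2sz^2)\mathbb EX)$. Markov's inequality with $z=\pm\varepsilon/(4s)$ gives
$$\Pr\big[|X-\mathbb EX|>\varepsilon\,\mathbb EX\big]\le2\exp\big(-\varepsilon^2\,\mathbb EX/(8s)\big).$$

For condition 1, take all $j$-subsets of $Q$, so that $\mathbb EX=R$. For condition 2, take the $s$-subsets of $Q$ containing a given $k$-set. By symmetry, $\mathbb EX=R\binom{q-k}{s-k}/\binom qs=D$.

In both cases $\mathbb EX\ge32sn/\varepsilon^2$, so each requirement fails with probability at most $2e^{-4n}$. There are at most $n2^n+3^n\le2\cdot4^n$ requirements. The total failure probability is at most $4\cdot4^ne^{-4n}\le2^{-n}$.

A node at depth $j$ is reached by a fraction $\binom qj/\binom nj$ of the $q$-sets. Averaging condition 1 over $Q$ shows that there are at most $2R\binom nj/\binom qj\le2R\binom ns/\binom qs$ such nodes. Finally, a depth-first search visits at most $2R(s+1)$ reached nodes and tests at most $n$ children of each. □

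### 4.2 CHOOSING THE DEPTH

A deeper forest needs fewer roots, but each tree is larger. The next lemma balances the two effects for every query size.

**Lemma 5.** *Let $n\ge k^2$ and $k\le q\le n$. There is an $s=O(k)$ with $k\le s\le q$ such that*
$$\frac{\binom qk}{\binom sk}=O\big(k\,2^{-\tau k}m\big)\qquad\text{and}\qquad\frac{\binom qk}{\binom sk}\cdot\frac{\binom ns}{\binom qs}=O\big(k\,2^{\mu k}m\big).$$

*Proof.* Let $\gamma:=\log(n/q)$, so that $\binom qk\le2^{-\gamma k}m$. If $\gamma\ge\tau$, take $s=k$. The first quantity is then at most $2^{-\tau k}m$, and the second equals $m$.

Otherwise, put
$$\sigma:=\min\{2^\tau,(\tau+\mu)/\gamma\}>1,\qquad s:=\lceil\sigma k\rceil,$$
with $\sigma=2^\tau$ when $\gamma=0$. We claim that $\sigma H(1/\sigma)\ge\tau-\gamma$. If $\sigma=2^\tau$, this follows from $\sigma H(1/\sigma)\ge\log\sigma$. If not, let $\theta:=1-1/\sigma$, so that $\gamma=(\tau+\mu)(1-\theta)$. By (1),
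$$\sigma H(1/\sigma)=\frac{H(\theta)}{1-\theta}\ge\tau\theta-\mu(1-\theta)=\tau-\gamma.$$

The function $xH(1/x)$ is increasing, so
$$\binom sk\ge\frac{2^{sH(k/s)}}{s+1}\ge\frac{2^{(\tau-\gamma)k}}{s+1}.$$
This proves the first bound.

Since $q>2^{-\tau}k^2$ and $s=O(k)$, we have $s\le q/2$ and $s^2/q=O(1)$. Therefore
$$\frac{\binom ns}{\binom qs}\le\Big(\frac n{q-s}\Big)^s\le2^{\gamma s}e^{2s^2/q}=O\big(2^{(\tau+\mu)k}\big),$$
where we used $\gamma s\le(\tau+\mu)k+\tau$. Multiplying by the first bound gives the second. □

An *$(n,k)$-grove* consists of one good forest for each $q=k,\dots,n$, with the depths from Lemma 5. A query uses only the forest for its own size, and reaches nothing if $|Q|<k$. For a leaf $v$, write $A_v$ for its label and $D_v$ for the value of $D$ in its forest. By Lemmas 4 and 5, a grove has
$$\text{size }\ n^{O(1)}\varepsilon^{-2}\,2^{\mu k}\binom nk\qquad\text{and search time }\ n^{O(1)}\varepsilon^{-2}\,2^{-\tau k}\binom nk.\tag{3}$$

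### 4.3 CONSTRUCTION

Let $n\ge k^2$. The simplest version of our structure puts one grove on each block of size $k^2$. To speed up preprocessing and repeated sampling, we also allow a block to have several parts.

Let $r$ be $1$ or $\lfloor\sqrt k\rfloor$, and let $\varepsilon\le1/(2r)$. Write $k=k_1+\dots+k_r$ with each $k_i\in\{\lfloor k/r\rfloor,\lceil k/r\rceil\}$. Put $u:=\lceil k/r\rceil^2$, so that $u\ge k$, $u\ge k_i^2$, and $ru\le n$.

A *block* is a tuple $B=(V_1,\dots,V_r)$ of disjoint ordered $u$-subsets of $N$. It *covers* $S\in\mathcal C$ if $|S\cap V_i|=k_i$ for all $i$. Each block covers $P:=\prod_i\binom u{k_i}\le m$ sets.

**Algorithm BUILD**

**B1** Draw $\ell:=\lceil(\tau+1)km/P\rceil$ blocks independently and uniformly. Assign each $S\in\mathcal C$ to the first block that covers it. Keep the uncovered sets in a list.

**B2** For each $i$, grow a $(u,k_i)$-grove. Use it on part $V_i$ of every block, identifying elements by their order.

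**B3** For each block $B$, tabulate $Z^B_0(S_1,\dots,S_r)$ over the $k_i$-subsets $S_i\subseteq V_i$. The entry is $w(S_1\cup\dots\cup S_r)$ if this union is assigned to $B$, and zero otherwise.

**B4** For each block $B$ and $i=1,\dots,r$, tabulate
$$Z^B_i(v_1,\dots,v_i,S_{i+1},\dots,S_r):=\frac1{D_{v_i}}\sum_{\substack{S_i\subseteq A_{v_i}\\|S_i|=k_i}}Z^B_{i-1}(v_1,\dots,v_{i-1},S_i,\dots,S_r),$$
where $v_h$ ranges over the leaves of the $h$th grove.

We call the result a *block forest*. Step B4 handles one part at a time, as in the algorithm of Yates (1937).

The construction *succeeds* if all forests are good and at most $2^{-\tau k}m$ sets are uncovered. We abort if a forest exceeds the size in Lemma 4. The expected number of uncovered sets is at most $e^{-(\tau+1)k}m$. By Markov's inequality and Lemma 4, the failure probability is at most $e^{-k}+ru2^{-u}\le0.01$. Success does not depend on the weights.

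Write $K$ for a factor of the form $k^{O(1)}\varepsilon^{-2}$. By (3), each table has at most $K^r2^{\mu k}P$ entries, and each entry is a sum of $2^{O(k/r)}$ terms. Step B1 enumerates $\ell P=O(km)$ sets. Step B2 spends $k^{O(1)}$ time per node. The structure therefore takes
$$\text{memory }\ K^r2^{\mu k}m\qquad\text{and construction time }\ 2^{O(k/r)}K^r2^{\mu k}m.\tag{4}$$

### 4.4 COUNTING AND SAMPLING

**Algorithm FOREST**

**F1** Given $Q$, list the weights of the uncovered sets contained in $Q$.

**F2** For each block $B$ and each $i$, find the leaves of the $i$th grove reached by $Q\cap V_i$. List $Z^B_r(v_1,\dots,v_r)$ for every tuple of such leaves.

**F3** Return the sum $Y$ of the listed terms.

Expanding the tables gives
$$Y=\sum_{S\subseteq Q}y_Q(S)\,w(S),\qquad(1-\varepsilon)^r\le y_Q(S)\le(1+\varepsilon)^r.\tag{5}$$
Indeed, irrelevant sets occur in no listed term, and uncovered relevant sets have coefficient $1$. For a relevant set assigned to a block, $y_Q(S)$ is a product of $r$ factors. The $i$th factor is the sum of $1/D_v$ over the reached leaves $v$ with $S\cap V_i\subseteq A_v$. It lies in $[1-\varepsilon,1+\varepsilon]$ because the forests are good. In particular, $\varepsilon\le1/(2r)$ gives $1/2\le y_Q(S)\le2$.

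For the running time, let $g_i:=2^{-\tau k_i}\binom u{k_i}$. Then $g_i\ge(2^{-\tau}k_i)^{k_i}\ge1$. By (3), searching part $i$ takes time $Kg_i$, so one block takes time $K^r\prod_ig_i=K^r2^{-\tau k}P$. Step F1 takes time $O(k2^{-\tau k}m)$. Reading $Q$ takes time $O(n)$, which is no larger because $m\ge(n/k)^k\ge nk^{k-2}$. In total, FOREST runs in time
$$K^r2^{-\tau k}m.\tag{6}$$

To sample, we correct for the multiplicities by rejection, following Karp and Luby (1983). If $Y=0$, we report $W(Q)=0$. Otherwise, we build an alias table for the listed terms (Walker, 1977). This takes linear time and supports constant-time draws. We then repeat the following until it accepts.

**Algorithm TRIAL**

**T1** Draw a listed term with probability proportional to its value. If it is the weight of an uncovered set $S$, go to T3.

**T2** For $i=r,\dots,1$, draw $S_i\subseteq A_{v_i}$ with probability proportional to its term in the sum of step B4. Let $S:=S_1\cup\dots\cup S_r$.

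**T3** Compute $y_Q(S)$, searching the groves of the block of $S$ if it has one. Accept $S$ with probability $1/(2y_Q(S))$.

**Theorem 6.** *Fix $\mu\ge0$ and let $n\ge k^2$. Put $M_*:=2^{\mu k}m$ and $T_*:=2^{-\tau k}m$. For $\mu=0$, these are $m$ and $m/16^k$. Each of the following structures is built successfully with probability at least $0.99$, and then its guarantee holds for every query.*

*(a) For any $0<\delta\le1/2$, there is a linear scheme with error $\delta$, total memory $\tilde O(M_*/\delta^2)$, and deterministic query time $\tilde O(T_*/\delta^2)$.*

*(b) With memory $\tilde O(M_*)$, an exact sample can be drawn in expected time $\tilde O(T_*)$.*

*(c) For some $\Gamma=k^{O(\sqrt k)}=2^{o(k)}$, there is a structure with memory and construction time $O(\Gamma M_*)$ that processes a query in time $O(\Gamma T_*)$. After that, each independent exact sample takes expected time $O(\Gamma)$. An estimate of $W(Q)$ with relative error at most $\delta$ and failure probability at most $\beta$ takes additional time $O(\Gamma\delta^{-2}\log(2/\beta))$, for any $\delta,\beta\in(0,1)$.*

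*In (a) and (b), the construction time is $2^{O(k)}$ times the memory bound.*

*Proof.* For (a), take $r=1$ and $\varepsilon=\delta$, and apply (4), (5), and (6).

For the other parts, take $\varepsilon=1/(2r)$. The probabilities in T1 and T2 telescope, so a trial proposes $S$ with probability $y_Q(S)w(S)/Y$. It therefore proposes and accepts $S$ with probability $w(S)/(2Y)$. Thus accepted sets have exactly the required distribution, and the acceptance probability is $W(Q)/(2Y)\ge1/4$ by (5). A trial takes time
$$k^{O(1)}\Big(2^{O(k/r)}+\sum_ig_i\Big).$$

For (b), let $r=1$. Then $g_1\le T_*$, and $2^{O(k)}\le2^{-\tau k}k^k\le T_*$. A trial thus takes time $\tilde O(T_*)$.

For (c), let $r=\lfloor\sqrt k\rfloor$. Then $K^r$, $2^{O(k/r)}$, and every $g_i\le u^{k_i}$ are at most $k^{O(\sqrt k)}$. This gives the bounds for construction, query processing, and sampling. To count, run $O(\delta^{-2}\log(2/\beta))$ trials and return $2Y$ times the fraction accepted. The guarantee follows from the Chernoff bound, as the acceptance probability is at least $1/4$. □

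A successful construction serves all queries at once. Queries may therefore depend on earlier answers, as they do along a Markov chain. The query algorithms read only sums of relevant sets, in a layout independent of $w$, so Theorem 3 applies to them.

## 5 CONCLUDING REMARKS

We have determined how much stored sums can accelerate subset queries in nearly linear memory. The optimal speedup is $4^{k+o(k)}$ for exact counting by linear schemes, where block covers attain it. For approximate counting and exact sampling by selection schemes, it is $16^k$ up to polynomial factors. Replacing sums by maxima and dropping the factors $1/D_v$ also gives the largest relevant weight exactly, with memory $\tilde O(m)$ and time $\tilde O(m/16^k)$. This is the best-parent-set query of score-based structure learning.

Our lower bounds concern the models of Section 2.2. Other techniques can do better on restricted inputs: for the Boolean version with $k=2$, Larsen and Williams (2017) obtain an amortized speedup that grows with $n$. We do not know whether subtraction lets exact counting beat $4^k$. The proof of Theorem 2 uses nonnegativity twice, to keep the terms inside the query and to bound their entries.

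The results are asymptotic worst-case bounds, and we have not implemented block forests. For the values of $k$ common in applications, the polynomial factors in our analysis outweigh the gain. Some of these factors pay for protecting every set in every query. It would be useful to know how far they can be reduced when most of the weight lies on a few sets.
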